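# Learning Curvature in Finite Sums: The Optimal Number of Passes Is the Square Root of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many passes over a large convex finite sum are needed to minimize it when its curvature has to be learned. For $n$ terms and strong convexity $\mu$, the answer is $\sqrt\nu$ up to logarithmic factors, where $\nu=\max\{1,\sup_x\log\det(I+\nabla^2f_0(x)/(n\mu))\}$ and $f_0$ is the average of the terms. The result (i) requires only convexity of the individual terms; (ii) allows any convex composite term; (iii) needs no continuity of the Hessian, whose eigenvectors are unknown and may vary arbitrarily; (iv) is matched by a lower bound for every eigenvalue profile, even against randomized methods that see exact Hessians. When the eigenvalues decay as $Lj^{-\alpha}$ with $\alpha>1$, the $(L/n\mu)^{1/2}$ passes of Catalyst become $(L/n\mu)^{1/(2\alpha)}$. The bounds count oracle calls, and they match once $n$ exceeds a fixed polynomial in the dimension.

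## 1 Introduction

Regularized empirical risk minimization leads to composite problems of the form

$$\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq f_0(x)+\psi(x)\Big\},\qquad f_0=\frac1n\sum_{i=1}^nf_i.\tag{1}$$

The $f_i:\mathbb R^d\to\mathbb R$ are convex and $f_0$ is $L$-smooth, so that each $f_i/n$ is also $L$-smooth. The function $\psi$ is known, proper, closed and convex, and its domain $X$ has diameter at most $R$. An oracle call returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. A *pass* is $n$ calls.

Two kinds of structure are known to help. Catalyst [14] and Katyusha [2] exploit the sum. They need $\tilde O(1+\sqrt{L/n\mu})$ passes when every $f_i$ is $L$-smooth and $f$ is $\mu$-strongly convex, which is optimal in unrestricted dimension [22]. Other methods exploit curvature, with guarantees that depend on the dimension [12, 21] or on the spectrum of a Lipschitz Hessian [16], but they spend a whole pass on each gradient. Sharper bounds for sums rely on additional structure, such as regression with explicit data [1] or terms involving few coordinates [11].

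Lin, Mairal and Harchaoui [15] asked for a method that exploits the sum, the composite term and the curvature simultaneously. Their QuickeNing scheme runs L-BFGS on the Moreau-Yosida regularization. It outperforms Catalyst in their experiments, but not in its guarantee. We identify the best possible gain. It is governed by the *effective dimension*

$$\nu(\kappa)=\operatorname*{ess\,sup}_{x\in\mathbb R^d}\ \log\det\big(I+\nabla^2f_0(x)/\kappa\big),$$

the logarithm of the largest factor by which the proximal mapping of $f_0/\kappa$ contracts volume. Throughout, $\Lambda=\lceil C_0\log(2nd(1+LR^2/\varepsilon))\rceil$ for a large absolute constant $C_0$.

**Theorem 1 (Upper bound).** *Given $L,R,\varepsilon$ and $\nu\ge\max\{1,\nu(n\varepsilon/R^2)\}$, a randomized algorithm finds $x$ with $f(x)-f^*\le\varepsilon$, with probability at least $2/3$, in at most*
$$\Lambda^C\,n\sqrt\nu+(d\Lambda)^C$$
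*oracle calls, where $C$ is an absolute constant.*

**Theorem 2 (Lower bound for every spectrum).** *Let $n\ge\max\{d,2\}$ and $L=\lambda_1\ge\dots\ge\lambda_d\ge0$. Put $\kappa=n\varepsilon/R^2$ and $\nu=\sum_j\log(1+\lambda_j/\kappa)$. Consider the problems (1) in which, for all $j$, the $j$-th eigenvalue of $\nabla^2f_0$ is at most $\lambda_j$ almost everywhere. Any randomized algorithm that reaches accuracy $\varepsilon$ on each of them with probability $2/3$ needs $\Omega(n+n\sqrt\nu/\Lambda^{3/2})$ calls. This holds even if a call reveals the germ of $f_i$ at the query point.*

The algorithm stores curvature in log-concave measures built from a subsample, and refines them by cuts with a margin. The key step is to cut these measures after contracting the search region by a factor of about $\sqrt\nu$. Locating the solution then takes about $\sqrt\nu$ cuts, compared with $\nu$ without the contraction.

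Several ingredients have precedents. Our regularization combines local entropy [8], the double envelope of [13] and the entropic barrier [5]. Keeping a sample together with the few terms it misses goes back to Clarkson [10]. The balance between progress steps and deep cuts is related to width reduction [9], ball acceleration [7] and the margin cuts of [21]. The lower bound combines a chain with a dead zone [22] and the idea of a wall function [6].

## 2 An Entropic Moreau-Yosida Regularization

For a convex $h:\mathbb R^d\to\mathbb R$, a scale $\sigma>0$ and $\xi\sim N(0,I)$, define

$$A_h(u)=\log\mathbb E\,e^{\langle u,\sigma\xi\rangle-h(\sigma\xi)},\qquad h^\sigma(x)=A_h^*(x)-\frac{\|x\|^2}{2\sigma^2}.$$

Let $\pi_{h,x}$ have density proportional to $e^{\langle u,y\rangle-h(y)-\|y\|^2/2\sigma^2}$, where $u=\nabla A_h^*(x)$. It is log-concave, with mean $x$ and covariance $\Sigma=\nabla^2A_h^*(x)^{-1}$. The Bregman divergence of $A_h^*$ between $x$ and $x'$ is $\mathrm{KL}(\pi_{h,x}\|\pi_{h,x'})$.

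We use three standard facts.

- A real log-concave $Z$ with mean $0$ and variance $1$ satisfies $\mathbb P(Z\ge t)\ge1/e-t$ for $t\ge0$ [18].
- It also satisfies $|\mathbb EZ^3|\le2$, so $A_h$ and $A_h^*$ are self-concordant [5].
- We have $\Sigma\preceq\sigma^2I$ [4]. If $h$ is $L_h$-smooth, the Cramér–Rao inequality gives $\Sigma\succeq(\sigma^{-2}+L_h)^{-1}I$.

**Proposition 3 (Basic properties).**

1. *$h^\sigma(x)$ is the minimum of $\mathbb Eh(Y)+\mathrm{KL}(Y\|N(x,\sigma^2I))$ over $Y$ with mean $x$, attained at $\pi_{h,x}$. In particular, $h^\sigma\ge h$.*
2. *If $h_b(y)$ is jointly convex in $(y,b)$, then $h_b^\sigma(x)$ is jointly convex in $(x,b)$.*
3. *If $h$ is smooth and $\log\det(I+\sigma^2\nabla^2h)\le\nu$ almost everywhere, then $h^\sigma\le h+\nu$.*
4. *If $c(y)=\sum_{j=1}^N\langle a_j,y-x\rangle_+$ and $0<\alpha\le1$, then*
$$(h+c)^\sigma(x)\le h^\sigma(x)+(N+1)\log(1/\alpha)+\alpha\,\mathbb E_{\pi_{h,x}}c.$$

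*Proof.* Item 1 is the Gibbs variational principle. Completing the square gives

$$h^\sigma(x)=\sup_v\Big\{-\log\mathbb E\,e^{-h(x+v+\sigma\xi)}-\|v\|^2/2\sigma^2\Big\}.\tag{2}$$

Marginals of log-concave functions are log-concave [4], which proves item 2.

For item 3, fix $v$. Let $p$ minimize $h(y)+\|y-x-v\|^2/2\sigma^2$, with minimum $F\le h(x)+\|v\|^2/2\sigma^2$. This function equals $F+\bar h(y)+\|y-p\|^2/2\sigma^2$, where $\bar h$ is $h$ minus its tangent at $p$. The map $u(y)=y-p+\sigma^2\nabla\bar h(y)$ is a bi-Lipschitz bijection with Jacobian at most $e^\nu$. Moreover,

$$\|u(y)\|^2\ge\|y-p\|^2+2\sigma^2\langle\nabla\bar h(y),y-p\rangle\ge\|y-p\|^2+2\sigma^2\bar h(y).$$

Changing variables shows that the expectation in (2) is at least $e^{-F-\nu}$.

For item 4, with $Y\sim\pi_{h,x}$,

$$(h+c)^\sigma(x)-h^\sigma(x)=\sup_u\,-\log\mathbb E\,e^{\langle u,Y-x\rangle-c(Y)}.$$

Fix $u$, and let $Z$ be the projection of $Y-x$ onto the span of $u$ and the $a_j$. Its density $g$ is centered and log-concave. Hence $\log g(0)\ge\mathbb E\log g(Z)$, and so $\mathbb E\log g(\alpha Z)\ge\mathbb E\log g(Z)$. This gives $\mathrm{KL}(\alpha Z\|Z)\le(N+1)\log(1/\alpha)$. Apply the variational principle with the law of $\alpha Z$. ∎

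**Records and cuts.** A *record* at scale $\sigma$ is a triple $(h,p,m)$, where $h$ is convex and $L_h$-smooth, $p\in X$, $m$ is affine, and

$$B\triangleq h^\sigma-m\ge0\ \text{ on }X,\qquad B(p)\le1/100.$$

Its covariance $\Sigma$ is that of $\pi_{h,p}$. A *cut* is a function $c(y)=(\langle a,y\rangle-b)_+$ with $0<a^\top\Sigma a\le1$. Given $\tau\in(0,1)$ and cuts $c_1,\dots,c_N$, put $\omega(x)=p+\tau(x-p)$ and

$$\Omega(x)=\Big(h+\sum_jc_j\Big)^\sigma(\omega(x))-m(\omega(x))+\frac{\|\omega(x)-p\|^2}{2\sigma^2}.$$

This function is nonnegative on $X$. It equals $A^*_{h+\sum c_j}\circ\omega$ up to an affine term.

**Proposition 4 (Cutting after contraction).** *Assume $\tau(1+\log(1+\sigma^2L_h))\le1/(2\Lambda)$, and let $x\in X$.*

1. *$\Omega(x)\le1+\tau B(x)+\dfrac{\tau^2R^2}{2\sigma^2}+\dfrac N\Lambda+\sum_j\big(\langle a_j,\omega(x)\rangle+\Lambda-b_j\big)_+$.*
2. *Suppose $\Omega(z)$ exceeds the tangent of $\Omega$ at $z^\circ$ by at most $10^{-3}$. After adding a cut with $b=\langle a,\omega(z)\rangle-1$, the new $\Omega$ exceeds that tangent by at least $1/5$ everywhere.*
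3. *$\|x-p\|_{\Sigma^{-1}}\le12(B(x)+R^2/2\sigma^2)+3$.*

*Proof.* 1. Consider the offsets $b_j^0=\langle a_j,p\rangle+\Lambda$ and $b_j^1=\langle a_j,x\rangle$. Since $(t-\Lambda)_+\le t^2/4\Lambda$, the cuts with offsets $b^0$ raise $h^\sigma(p)$ by at most $N/4\Lambda$, by Proposition 3.1.

For $b^1$, take $\alpha=(1+\sigma^2L_h)^{-1/2}$. The covariance bounds give $\mathbb E_{\pi_{h,x}}\langle a_j,Y-x\rangle_+\le\sigma\|a_j\|\le1/\alpha$. By Proposition 3.4, these cuts raise $h^\sigma(x)$ by at most $(N+1)/(2\Lambda\tau)$.

Now apply Proposition 3.2 at $(1-\tau)(p,b^0)+\tau(x,b^1)$. The resulting offsets are at most $\langle a_j,\omega(x)\rangle+\Lambda$, and replacing them by $b_j$ costs at most the last sum.

2. Let $\pi$ and $\pi^\circ$ be the measures associated with $h+\sum c_j$ that have means $\omega(z)$ and $\omega(z^\circ)$. Then $\mathrm{KL}(\pi\|\pi^\circ)\le10^{-3}$. The new cut $c$ is at least $1$ on a half-space of $\pi$-measure at least $1/e$. By Pinsker's inequality, this half-space has $\pi^\circ$-measure at least $1/3$. Hence $\log\mathbb E_{\pi^\circ}e^{-c}\le-1/5$. Bound the new conjugate from below using the natural parameter of $\pi^\circ$.

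3. Let $r=\|x-p\|_{\Sigma^{-1}}$; we may assume $r\ge1/2$. Restrict $B+\|\cdot-p\|^2/2\sigma^2$ to $[p,x]$, parametrized by $t\in[0,r]$. This gives a nonnegative self-concordant $G$ with $G(0)\le0.01$ and $G''(0)=1$. The standard upper bound reads $0\le G(1/2)\le0.01+G'(0)/2+\log2-1/2$, so $G'(0)\ge-0.41$. The standard lower bound then gives $G(r)\ge0.59r-\log(1+r)\ge0.09r-0.2$. ∎

Thus each cut gains $1/5$, while it costs only $1/\Lambda$ at any point that satisfies it with margin $\Lambda$.

## 3 The Algorithm and its Convergence Analysis

We write $\mathrm{poly}$ for $(d\Lambda)^{O(1)}$. We may assume $\nu\le d\Lambda$. We may also assume that $n$ exceeds any fixed $\mathrm{poly}$, since otherwise the $O(d\Lambda)$ passes of the center-of-gravity method [20] prove Theorem 1. Fix a minimizer $x^*$ and set

$$T=\lceil\Lambda^7\sqrt\nu\rceil,\qquad\tau=\Lambda^2/T,\qquad K=\lceil\log_22d\rceil.$$

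The algorithm runs in phases, each of which lowers a gap bound $\Delta>\varepsilon$ to $3\Delta/4$. It uses levels $k=0,\dots,K$, with

$$(\sigma_k^2,\ \eta_k,\ \nu_k)=\begin{cases}\big(R^2/(2^kT^3),\ \ 2^kT^3/(n\Delta),\ \ \Lambda^4\nu\big)&k<K,\\ \big(R^2,\ \ 1/\Delta,\ \ \Lambda^5d\big)&k=K,\end{cases}$$

$$\beta_k=\Lambda^2\nu_k,\qquad N_k=2^k\Lambda^4T,\qquad\gamma=\frac{\Delta}{100(K+1)},\qquad V=\frac{\Delta}{\Lambda^2T}.$$

It also uses a tolerance $\delta$, a sampling rate $q$ and a threshold $\theta$. The numbers $\delta$, $q$ and $\theta/\Delta$ are of the form $1/\mathrm{poly}$, and are chosen small enough in that order.

**The state.** A phase starts from the following objects:

- a point $\bar x\in X$;
- affine functions $\ell_i\le f_i/n$, with residuals $D_i=f_i/n-\ell_i\ge0$ and $D=\sum_iD_i$;
- for each level $k$, records $s=1,\dots,T$ at scale $\sigma_k$, with covariance estimates $\Sigma_{ks}\preceq\hat\Sigma_{ks}\preceq2\Sigma_{ks}$;
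- numbers $w_{ik}\ge0$.

Let $B_k$ and $\Omega_k$ be the averages of $B$ and $\Omega$ over the records of level $k$. Let $E_k$ be the Minkowski average over $s$ of the ellipsoids $\{e:\|e\|_{\hat\Sigma_{ks}^{-1}}\le1/30\}$. We maintain three invariants.

- **(I1)** $f(\bar x)-f^*\le\Delta$.
- **(I2)** For $x\in\{\bar x,x^*\}$, we have $D(x)\le12\Delta$ and $B_k(x)\le\beta_k$ for all $k$.
- **(I3)** $D_i\le w_{ik}$ on $\bar x+E_k$. The sum $\sum_i\min\{w_{ik},\Delta\}$ is at most $n\Delta/(2^kT)$ for $k<K$, and at most $\mathrm{poly}\cdot\Delta$ for $k=K$.

To initialize, take for $\ell_i$ the tangents at any one point of $X$, and let $\bar x$ minimize $\sum\ell_i+\psi$. Take all records equal to $(0,\bar x,0)$ with $\hat\Sigma_{ks}=\sigma_k^2I$, and set $w_{ik}=2LR^2$ and $\Delta=2nLR^2$. The invariants follow from smoothness. There are at most $\Lambda$ phases.

**The sub-problems.** Each phase draws a set $S$ containing each index independently with probability $q$, and puts $h_k=(\eta_k/q)\sum_{i\in S}D_i$. It maintains an active set $\mathcal A$, initially $\{i:w_{iK}>\theta/(\Lambda T)\}$. Let $M_i=D_i$ for $i\in\mathcal A$, and otherwise let $M_i$ be the truncation

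$$\tilde D_i=\sup\{t\text{ affine}:\ t\le D_i,\ t(\bar x)\ge-\theta\}.$$

We have $0\le\tilde D_i\le D_i$. The function $\tilde D_i$ is $L$-smooth, because its conjugate is the restriction of $D_i^*$ to a convex set. Its tangent at $x$ is that of $D_i$ if the latter is at least $-\theta$ at $\bar x$. Otherwise it is the tangent of $D_i$, at a point of $[\bar x,x]$, that takes the value $-\theta$ at $\bar x$. Bisection finds it in $O(\Lambda)$ calls with error $e^{-\Lambda}\Delta$ on $X$. The slack in the inequalities below absorbs this error, and we omit it.

Define

$$\bar\psi=\max\Big\{\sum_i\ell_i+\psi-f(\bar x),\,-13\Delta\Big\},\qquad M=\bar\psi+\sum_iM_i,\qquad\bar M=\bar\psi+D,$$

$$\Gamma=\gamma\sum_k\Big(\frac{h_k^{\sigma_k}}{\nu_k}+\frac{B_k}{\beta_k}\Big),\qquad P=M+\Gamma+\gamma\sum_k\frac{\Omega_k}{N_k}.$$

The sub-problem is to minimize $P$ over $Z=X\cap(\bar x+3000\beta_KE_K)$. On $X$, we have $P\ge M\ge-13\Delta$ and $\bar M\ge\max\{M,f-f(\bar x)\}$. By (I1) and (I2), $\bar M=f-f(\bar x)$ at $\bar x$ and at $x^*$.

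We also have $x^*\in Z$. Indeed, at least half of the records of level $K$ satisfy $B(\bar x)+B(x^*)\le4\beta_K$. For these, Proposition 4.3 gives $\|x^*-\bar x\|_{\hat\Sigma_{Ks}^{-1}}\le50\beta_K$.

The hypothesis of Proposition 4 holds for all our records. Apart from the initial ones, they use the functions $h_k$ of the previous phase, for which $\sigma_k^2L_h\le nLR^2/\varepsilon$.

**Proposition 5 (Solving a sub-problem).** *Assume $P(x^*)\le\Delta$. With $\mathrm{poly}\cdot(qn+|\mathcal A|)$ calls, where the polynomial does not depend on $q$ or $\theta$, one can compute, with probability $1-e^{-\Omega(\Lambda)}$:*

- *a point $z\in Z$ with $P(z)\le\min_ZP+\delta\Delta$;*
- *records $(h_k,z,m_k)$ for $k=0,\dots,K$;*
- *a probability distribution on $O(d\Lambda)$ points of $Z$.*

*Let $t_i$ be the mean tangent of $M_i$ under this distribution. Then every $x\in Z$ with $P(x)\le6\Delta$ satisfies*

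$$\sum_i(M_i-t_i)(x)+\sum_k\frac\gamma{\nu_k}(h_k^{\sigma_k}-m_k)(x)\le P(x)-P(z)+\delta\Delta.\tag{3}$$

The proof uses standard tools and is given at the end of this section.

**Screening.** Call $i\notin\mathcal A$ *heavy* at $z$ if the tangent of $D_i$ at $(\bar x+z)/2$ is below $-\theta$ at $\bar x$. The description of the tangents of $\tilde D_i$ gives

$$\tilde D_i(z)\ge\theta\ \text{ if $i$ is heavy},\qquad D_i\Big(\frac{\bar x+z}2\Big)\le\frac{D_i(\bar x)+\tilde D_i(z)}2\ \text{ otherwise}.\tag{4}$$

Put $y=\bar x+(z-\bar x)/T$ and $v_i=D_i(y)$. The *level* of a heavy index is the least $k$ with $2w_{ik}\le v_i$, if there is one. Two calls determine whether an index is heavy, and its level.

---

**Algorithm 1** Procedure Screen

**input** Point $z$.

1. **for** $k=K,K-1,\dots,0$ **do**
   - Examine each $i\notin\mathcal A$ independently with probability $\min\{1,\Lambda(2^{-k}+w_{i,k-1}/V)\}$. If $k=0$, examine them all.
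   - Let $J$ be the set of examined heavy indices of level $k$. If $\sum_{i\in J}v_i\ge2^{-k}V$, **return** $(k,J)$.
2. **return** "accept", with the set $H$ of all heavy indices.

---

**Algorithm 2** Procedure Rebuild

**input** Accepted points $z_1,\dots,z_T$, with their records and mean tangents $t_{is}$ from Proposition 5.

1. Set $x^+=\bar x+\frac1{3T}\sum_s(z_s-\bar x)$. Adopt the new records, without cuts, and estimate their covariances.
2. For $i\in\mathcal A$, compute $t_i=\frac1T\sum_st_{is}$. For each $i\notin\mathcal A$, independently draw a uniform $s$ and a point from the $s$-th distribution, and let $t_i$ be the tangent of $\tilde D_i$ there. Set $\ell_i^+=\ell_i+t_i$ and $D_i^+=D_i-t_i$.
3. For each $k$ and $s$, draw $Y_{ks1},\dots,Y_{ks\Lambda}$ from $\pi_{h_k,z_s}$. Set
$$w'_{ik}=\tfrac23D_i(\bar x)+\tfrac1{3T}\sum_s\max_jD_i(Y_{ksj}),\qquad w^+_{ik}=2w'_{ik}+2D_i^+(x^+).$$

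**output** The new state, with $\Delta^+=3\Delta/4$.

---

**Algorithm 3** Main algorithm

Initialize the state. **while** $\Delta>\varepsilon$ **do**

1. Draw $S$ and initialize $\mathcal A$.
2. Until $T$ points are accepted, compute $z$ by Proposition 5 and call Screen.
   - If it accepts, store $z$ and add $H$ to $\mathcal A$.
   - If it returns $(k,J)$, add $J$ to $\mathcal A$. Put $G=\sum_{i\in J}\nabla D_i(y)$ and $a=G/(60\langle G,y-\bar x\rangle)$. To each record of level $k$ with $a^\top\hat\Sigma_{ks}a\le1$, add the cut with normal $a$ and offset $\langle a,\omega(z)\rangle-1$.
3. Call Rebuild.

**output** $\bar x$.

---

We now analyze one phase, assuming the invariants. Failure probabilities are collected in the proof of Theorem 1. Write $g=f(\bar x)-f^*$.

**Where the curvature enters.** By Proposition 3.1, $h^\sigma(x)$ is concave in $h$. Proposition 3.3 therefore gives, for $x\in\{\bar x,x^*\}$,

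$$\mathbb E_S\,h_k^{\sigma_k}(x)\le(\eta_kD)^{\sigma_k}(x)\le12\eta_k\Delta+\nu\big(1/(\eta_k\sigma_k^2)\big)\le3\nu_k/\Lambda^4.$$

For $k<K$, we used $1/(\eta_k\sigma_k^2)=n\Delta/R^2\ge n\varepsilon/R^2$. By Markov's inequality, we may assume $h_k^{\sigma_k}(x)\le\nu_k$ for all $k$ at both points. Then

$$\Gamma(\bar x)\le\Delta/50,\qquad\Gamma(x^*)\le\Delta/50.\tag{5}$$

**Lemma 6 (Few cuts).** *Let $n_k$ count the rejections at level $k$, and put $U=\gamma\sum_kn_k/N_k$. Throughout the phase, $U\le140\Delta$, and every computed point satisfies $P(z)\le-g+\Delta/20$. Moreover, every $x\in X$ with $D(x)\le14\Delta$ satisfies*

$$P(x)-M(x)\le1.01\,\Gamma(x)+0.015\,\Delta+U/\Lambda.\tag{6}$$

*Proof.* Consider a rejection $(k,J)$. Put $D_J=\sum_{i\in J}D_i$, $v=D_J(y)\ge2^{-k}V$ and $\zeta=\langle G,y-\bar x\rangle$. Convexity gives

$$\langle G,x-\bar x\rangle\le\zeta-v+D_J(x)\quad\text{for all }x.\tag{7}$$

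On $\bar x+E_k$ we have $D_J\le v/2$. Hence $\zeta\ge v/2$, and the support function of $E_k$ at $G$ is at most $\zeta$. The average of $\|a\|_{\hat\Sigma_{ks}}$ is thus at most $1/2$, so at least half of the records of level $k$ receive the cut.

Since $\langle G,z-\bar x\rangle=T\zeta$, inequality (7) also gives $\langle a,z-x\rangle\ge(T-1)/60-D_J(x)/(30v)$. The term of this cut in Proposition 4.1 is therefore

$$\big(\Lambda+1-\tau\langle a,z-x\rangle\big)_+\le\tau D_J(x)/v.$$

The sets $J$ are disjoint. After weighting by $\gamma/N_k$, these terms sum to at most $\gamma D(x)/(T\Delta)\le\gamma$. We also have $1+\tau^2R^2/2\sigma_k^2\le N_k$ and $\tau\beta_k\le N_k/100$. Proposition 4.1 now yields (6).

Next, let $z^\circ$ minimize $P$ over $Z$ before the cut. It remains a minimizer when the differentiable functions $\Omega$ are replaced by their tangents at $z^\circ$. At $z$, each $\Omega$ of level $k$ consequently exceeds its tangent by at most $\delta\Delta TN_k/\gamma\le10^{-3}$. By Proposition 4.2, the rejection raises $\min_ZP$ by at least $\gamma/(10N_k)$. Enlarging $\mathcal A$ never lowers $P$. Using (5) and (6),

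$$-13\Delta+U/10\le\min_ZP\le P(x^*)\le-g+0.036\Delta+U/\Lambda.$$

By induction on the iterations, $U\le140\Delta$ and $P(x^*)\le-g+0.04\Delta$. In particular, Proposition 5 applies at every iteration. ∎

**Lemma 7 (Progress).** *Let $M^s$ be the function $M$ used to compute $z_s$. Then*

$$\bar M(x^+)\le\frac13\Big(\frac1T\sum_sM^s(z_s)+\frac\Delta{20}\Big).\tag{8}$$

*Proof.* Suppose the heavy indices of level $k$ have $\sum v_i\ge2V$. We claim that Screen rejects with probability $1-e^{-\Omega(\Lambda)}$. This is clear for $k=0$. For $k\ge1$, each of these indices has $w_{i,k-1}>v_i/2$, and one of two cases occurs.

- Those with $v_i\ge2^{-k}V$ sum to at least $V$. Each is examined with probability at least $\min\{1,\Lambda v_i/2V\}$, and finding one suffices.
- Those with $v_i<2^{-k}V$ sum to at least $V$. Each is examined with probability at least $\min\{1,\Lambda2^{-k}\}$, and a Chernoff bound applies.

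By (4) and Lemma 6, there are at most $14\Delta/\theta$ heavy indices. Those without a level have $v_i<2\theta/(\Lambda T)$. At an accepted point, therefore,

$$\sum_{i\in H}v_i\le2(K+1)V+\frac{28\Delta}{\Lambda T}\le\frac\Delta{20T}.$$

Fix $i$. It is heavy at no more than one accepted point, since it then becomes active. Represent the contribution $(z_s-\bar x)/3T$ to $x^+$ by:

- the point $z_s$, with weight $1/(3T)$, if $i$ was active at step $s$;
- the point $\bar x+(z_s-\bar x)/T$, with weight $1/3$, if $i$ was heavy;
- the midpoint of $\bar x$ and $z_s$, with weight $2/(3T)$, otherwise.

The weights sum to at most one, and we give the remainder to $\bar x$. Convexity and (4) yield

$$D_i(x^+)\le\tfrac23D_i(\bar x)+\tfrac1{3T}\sum_sM_i^s(z_s)+\tfrac13v_i,$$

where $v_i$ refers to the step at which $i$ was heavy, and is zero if there is none. Sum over $i$, then use the convexity of $\bar\psi$ and $\bar M(\bar x)=0$. ∎

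**Lemma 8 (Renewal).** *The output of Rebuild satisfies (I1)–(I3) with $\Delta^+=3\Delta/4$.*

*Proof.* **(I1).** Lemmas 6 and 7 give $\bar M(x^+)\le(-g+\Delta/10)/3$. Hence $f(x^+)-f^*\le2g/3+\Delta/30\le\Delta^+$.

**(I2).** Since $\bar M(x^+)\ge-\Delta$, inequality (8) gives $\frac1T\sum_sM^s(z_s)\ge-3.05\Delta$. Since $\bar\psi\ge-13\Delta$, we have $D(x^+)\le14\Delta$ and $\Gamma(z_s)\le14\Delta$. Convexity and (5) then give $\Gamma(x^+)\le4.7\Delta$. By (6), at every step,

$$\bar M(x)+P(x)-M(x)\le5\Delta\qquad\text{for }x\in\{x^+,x^*\}.$$

Add $\bar M(x)-M^s(x)$ to both sides of (3), and average over $s$. At both points,

$$\frac1T\sum_{s,i}(D_i-t_{is})(x)+\sum_k\frac\gamma{\nu_k}B_k^+(x)\le8.1\Delta.$$

Thus $B_k^+(x)\le\beta_k$, and $\mathbb ED^+(x)\le8.1\Delta$ over the draws in step 2 of Rebuild.

For $i\notin\mathcal A$, any affine $t\le D_i$ with $t(\bar x)\ge-\theta$ is at most $\theta$ on the symmetric set $\bar x+E_K$. Consequently,

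$$|t|=O(\beta_K\theta)\quad\text{on }Z.\tag{9}$$

The independent random terms $(\tilde D_i-t_i)(x)$ thus lie in $[0,O(\beta_K\theta)]$. For small $\theta$, a Chernoff bound gives $D^+(x)\le9\Delta=12\Delta^+$.

**(I3).** Let $p$ maximize $D_i$ on the ellipsoid $\{x:\|x-z_s\|_{\hat\Sigma^{-1}}\le1/10\}$ of a new record. The half-space $\{x:\langle\nabla D_i(p),x-p\rangle\ge0\}$ has $\pi_{h_k,z_s}$-measure at least $1/e-\sqrt2/10>1/5$. Except with probability $(4/5)^\Lambda$, a sample falls in it, and then $\max_jD_i(Y_{ksj})\ge D_i(p)$.

By convexity, $D_i\le w'_{ik}$ on $x^+ +E_k^+$. For $e\in E_k^+$, we have $t_i(x^++e)\ge2t_i(x^+)-w'_{ik}$. Also $-t_i(x^+)\le D_i^+(x^+)$. Hence $D_i^+\le w_{ik}^+$ on $x^++E_k^+$.

It remains to bound the sums. Chebyshev's inequality puts all samples within distance $nR$ of $\bar x$. On that ball, Lemma 9 below gives, uniformly in $x$,

$$\sum_i\min\{D_i(x),T\Delta\}\le2h_k(x)/\eta_k+O(Td\Lambda\Delta/q).$$

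Since $\Gamma(z_s)\le14\Delta$, we have $\mathbb Eh_k(Y_{ksj})\le h_k^{\sigma_k}(z_s)\le\beta_k$. Except with probability $\Lambda^{-3}$, therefore, $\frac1T\sum_{s,j}h_k(Y_{ksj})\le\Lambda^4\beta_k$. It follows that

$$\sum_i\min\{w_{ik}^+,\Delta\}\le2\Lambda^4\beta_k/\eta_k+O(Td\Lambda^2\Delta/q).$$

For $k=K$, this is $\mathrm{poly}\cdot\Delta$. For $k<K$, the first term is at most $2\Lambda^{-4}n\Delta/(2^kT)$, and the second is negligible because $n$ is large. ∎

**Proof of Theorem 1.** Correctness follows from Lemma 8.

By (I3) and a Chernoff bound, a call to Screen that ends at level $k$ costs $O(\Lambda^3n2^{-k})$. By Lemma 6, the rejections of one phase cost

$$\sum_kO(n_k\Lambda^3n2^{-k})=O(\Lambda^7nT\,U/\gamma)=O(\Lambda^8nT).$$

The acceptances and Rebuild cost $O(\Lambda^3nT)+\mathrm{poly}\cdot(qn+|\mathcal A|)$.

The number of sub-problems is a $\mathrm{poly}$ independent of $q$ and $\theta$. We choose $q$ so that all the terms $\mathrm{poly}\cdot qn$ sum to at most $n$. The set $\mathcal A$ starts with $\mathrm{poly}$ elements by (I3), and gains at most $14\Delta/\theta$ per iteration. Its total contribution is therefore $\mathrm{poly}$.

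Over all phases, the Markov and Chebyshev bounds fail with probability $O(1/\Lambda)$. The coupling of approximate and exact samples described below fails with probability at most $0.01$. The other $n^{O(1)}$ events each fail with probability $e^{-\Omega(\Lambda)}$. For $C_0$ large, the total is below $1/3$. We stop the algorithm if it exceeds its budget. ∎

**On solving the sub-problems.** It remains to prove Proposition 5. Take the origin in $X$ and units in which $R=\Delta=1$. Call a quantity *moderate* if it is at most $e^{O(\Lambda)}$. The functions $D_i$ and $h_k$, and all cuts, have moderate values and gradients on balls of moderate radius.

**Lemma 9 (Uniform sampling).** *Let $u_1,\dots,u_n$ map a subset of $\mathbb R^{d'}$ to $[0,b]$. Assume that its diameter, their Lipschitz constants and $1/b$ are moderate. Let $S$ be sampled at rate $q$, and let $0<\alpha\le1$. With probability $1-e^{-\Lambda}$, uniformly on this subset,*

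$$\Big|\frac1q\sum_{i\in S}u_i-\sum_iu_i\Big|\le\alpha\sum_iu_i+O\Big(\frac{bd'\Lambda}{\alpha q}\Big).$$

*Proof.* There is a net of size $e^{O(d'\Lambda)}$ that approximates every $u_i$ within $b/n$. Apply Bernstein's inequality at each of its points. ∎

We use two published algorithms.

- A log-concave function given by evaluations can be integrated to relative error $\alpha$, and sampled to total variation error $\alpha$, with a number of evaluations polynomial in $d$, $1/\alpha$ and the logarithms of its conditioning parameters [17].
- A convex function on a ball whose values are available within $\alpha/d$ can be minimized within $O(\alpha)$, with a number of evaluations polynomial in $d$ and the logarithm of its range divided by $\alpha$ [3].

Repetition makes their failure probabilities $e^{-\Lambda}$. Apply them to maximize $\langle u,x\rangle-A_h(u)$, whose maximizer $x/\sigma^2+\mathbb E_{\pi_{h,x}}\nabla h$ has moderate norm. For any $\alpha=1/\mathrm{poly}$, we obtain from $\mathrm{poly}$ evaluations of $h$ an affine minorant of $A_h^*$ with gap at most $\alpha$ at $x$. This has three consequences.

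First, it gives minorants of each $\Omega$.

Second, it gives an affine $t$ with $h^\sigma\ge t-\|\cdot-x\|^2/2\sigma^2$ and $h^\sigma(x)-t(x)\le\alpha$. For $x'\in X$ and $0<\lambda\le1$, convexity at $x+\lambda(x'-x)$ yields

$$(h^\sigma-t)(x')\ge-\alpha/\lambda-\lambda R^2/2\sigma^2.$$

Since $R/\sigma\le\mathrm{poly}$, lowering $t$ slightly gives a minorant of $h^\sigma$ on $X$ with any prescribed gap $1/\mathrm{poly}$ at $x$.

Third, the divergence from $\pi_{h,x}$ to the measure with the computed parameter $u$ is at most $\alpha$. Rebuild uses $\mathrm{poly}$ samples in total, including those for the empirical covariances. For small $\alpha$, they can all be coupled with exact samples with probability $0.99$.

*Proof of Proposition 5.* Put $\delta'=\delta/1000$. Form $\hat P$ from $P$ by replacing $\sum_{i\notin\mathcal A}\tilde D_i$ with a fresh sample at rate $q$, weighted by $1/q$.

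Apply Lemma 9 with $\alpha=\delta'$ to the values $\tilde D_i(x)$ and to the gaps $(\tilde D_i-t_i)(x)$. The gaps are viewed as functions of $x$ and of the $O(d\Lambda)$ points and weights that define $t_i$. By (9), the additive error is at most $\delta'\Delta$ for small $\theta$. All terms of $P$ other than $\bar\psi$ are nonnegative, so $|\hat P-P|\le25\delta'\Delta$ wherever either function is at most $7\Delta$.

Run the center-of-gravity method on the compact convex set

$$Q=\{(x,r):x\in Z,\ \bar\psi(x)\le r\le6\Delta\},$$

within its affine hull, for the objective $r+(\hat P-\bar\psi)(x)$. At each center, cut with a sum of termwise affine minorants whose total gap is at most $\delta'\Delta$. This costs $\mathrm{poly}\cdot(qn+|\mathcal A|)$ calls. Let $z$ be the first coordinate of the center at which its own minorant is smallest.

We extract a certificate as in [19]. The minorants have moderate variation on $Q$. Contract $Q$ by a factor $e^{-O(\Lambda)}$ toward a minimizer of their maximum. By volume, some point of the contracted set is cut off within $O(d\Lambda)$ steps. Hence the maximum of the minorants is at least $\hat P(z)-2\delta'\Delta$ on $Q$. By the minimax theorem, so is one convex combination of them.

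This proves the bound on $P(z)$. The weights of the combination define the distribution and the functions $m_k$. For $x\in Z$ with $P(x)\le6\Delta$, the gaps between the terms of $\hat P$ and their averaged minorants are nonnegative. They sum to at most $\hat P(x)-\hat P(z)+2\delta'\Delta\le20\Delta$. Replacing the sampled sums by the full sums proves (3). Finally, (3) at $x=z$ gives $(h_k^{\sigma_k}-m_k)(z)\le1/100$ for small $\delta$. ∎

## 4 A Matching Lower Bound

We prove Theorem 2 with $\psi$ the indicator of the ball of radius $R/2$ about the origin. It suffices to consider deterministic algorithms on a random instance.

For the term $\Omega(n)$, let one random component be $\pm(4n\varepsilon/R)x_1$, with a random sign, and let the others vanish. An $\varepsilon$-solution reveals the sign. With $n/4$ calls, the sign is guessed with probability at most $5/8$.

For the main term, $\nu\le\Lambda\sum_j\min\{1,\lambda_j/\kappa\}$. Comparison with the harmonic series gives an index $r$ such that $\lambda=\min\{\lambda_r,\kappa\}$ satisfies $r\lambda/\kappa\ge\nu/\Lambda^2$. Put

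$$\eta=\sqrt{\Lambda/r},\qquad N=\Big\lfloor\frac{\sqrt{\lambda/\kappa}}{80\eta}\Big\rfloor.$$

We may assume $N\ge1$, and we show that $nN/16$ calls do not suffice. Note that $N\le r/2\le n/2$.

**The instance.** All functions depend only on the first $r$ coordinates. Draw a uniformly random orthonormal family $v_1,\dots,v_N$ in $\mathbb R^r$, and uniformly random distinct indices $i_1,\dots,i_N$. Define

$$W_t(x)=\max\big\{\langle y,x\rangle-\tfrac12\|y\|^2:\ \|y\|\le1,\ |\langle v_j,y\rangle|\le\eta\text{ for }j\le t\big\},\qquad W=W_N.$$

These functions are convex, nonnegative, $1$-Lipschitz and $1$-smooth. Put $u_0=10N$, $u_j(x)=\langle v_j,x\rangle/\eta$ and $\chi_j=(u_{j-1}-u_j)/2$. Let $\phi(s)=\max_{0\le a\le1}(as-a^2/2)$. The components are

$$f_{i_j}=\tfrac\lambda7\,\phi\big(W-1+\phi(\chi_j-W-1)\big),\qquad f_i=\tfrac\lambda7\,\phi(W-1)\ \text{ for the other indices}.$$

They are convex because $0\le\phi'\le1$. The chain rule bounds the Hessian of $f_{i_j}$ by $\frac\lambda7(4I+3\nabla\chi_j\nabla\chi_j^\top)$, and that of the others by $\frac{4\lambda}7I$. Since $\sum_j\nabla\chi_j\nabla\chi_j^\top\preceq\eta^{-2}I\preceq nI$, we obtain $\nabla^2f_0\preceq\lambda I$ on $\mathbb R^r$. The eigenvalue constraints hold.

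At $x^*=10N\eta\sum_jv_j$, all the $\chi_j$ vanish and $W\le10N^2\eta^2\le1$. Thus $f_0(x^*)=0$, and $\|x^*\|^2=100\eta^2N^3$.

**What the algorithm learns.** Simulate the oracle with a counter $t$, initially zero. A query to $i_{t+1}$ first increases $t$ by one. Answers are computed with $W_t$ in place of $W$, and the indices $i_j$ with $j>t$ are treated as ordinary ones.

Given the simulated history, each $v_j$ with $j>t$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_t$. Let $x_\perp$ be the component of $x$ in that subspace. Spherical concentration and a union bound show that, with probability at least $0.9$, every query and the output satisfy

$$x_\perp=0\qquad\text{or}\qquad|\langle v_j,x\rangle|<\eta\|x_\perp\|\ \text{ for all }j>t.$$

On this event the simulated answers are correct. The component of $\nabla W_t(x)$ in that subspace is a multiple of $x_\perp$ of norm at most one. It strictly satisfies the remaining constraints, so $W=W_t$ near $x$. Also $\|x_\perp\|\le W(x)+1/2$, so $\chi_j<W+1$ near $x$ for every $j\ge t+2$.

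Given the past, $i_{t+1}$ is uniform among at least $n/2$ indices. Each increment of the counter thus takes at most $n/8$ calls with probability at most $1/4$. Reaching $t=N$ within $nN/16$ calls requires at least $N/2$ such increments. By Markov's inequality, this has probability at most $1/2$.

With probability at least $0.4$, the simulation is therefore correct and ends with $t<N$. Let $x$ be the output. If $W(x)\ge5/2$, then $f_0(x)\ge\lambda/7$. Otherwise $u_N(x)\le3$, and $\phi(s)\ge s-1/2$ gives

$$nf_0(x)\ge\frac\lambda7\sum_j(\chi_j(x)-3)\ge\frac\lambda7\Big(2N-\frac32\Big).$$

In both cases, $f_0(x)\ge\lambda N/(14n)$.

Finally, replace each $f_i$ by $s^2f_i(\cdot/s)$ with $s=R/(2\|x^*\|)$. This preserves the Hessian bounds and places a minimizer in the ball. The error becomes at least $\lambda R^2/(5600\,n\eta^2N^2)>\varepsilon$. ∎

## 5 Illustrations

**Strongly convex objectives.** Let $f$ be $\mu$-strongly convex. A point with gap at most $\Delta$ lies within $\sqrt{2\Delta/\mu}$ of the minimizer. Restrict $\psi$ to that ball and apply Theorem 1 with $\varepsilon=\Delta/2$. The relevant effective dimension is $\nu(n\mu/16)\le16\nu(n\mu)$. Repeating each run and keeping the best point amplifies the success probability. Restarting gives

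$$\tilde O\Big(n\sqrt{1+\nu(n\mu)}+d^{\,C}\Big)$$

calls, where $\tilde O$ hides logarithmic factors.

The lower bound carries over. In Section 4, take $\psi=\frac\mu2\|x\|^2$ and $\varepsilon=\mu R^2$. Then $f^*\le\varepsilon/8$, while the output has value above $\varepsilon$.

The resulting optimal numbers of passes, for large $n$ and up to logarithmic factors, are as follows.

| Assumption on $\nabla^2f_0(x)$, for almost every $x$ | Passes |
|---|---|
| Trace at most $\bar L$ | $1+\min\{d,\ \bar L/n\mu\}^{1/2}$ |
| $\lambda_j\le Lj^{-\alpha}$, for fixed $\alpha>1$ | $1+\min\{d,\ (L/n\mu)^{1/\alpha}\}^{1/2}$ |
| $\lambda_j\le Le^{-j}$ | $1$ |

The first row recovers the rate of accelerated variance reduction from a condition on the average alone. The other rows show that learning curvature improves on it polynomially in the condition number.

**Scope.** The value of $\nu$ need not be known. One can try $\nu=1,2,4,\dots$, stop each run at its budget, and keep the best point; the guarantee holds once the guess is large enough.

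The result concerns oracle complexity. The exponent $C$ is large, the algorithm is not limited-memory, and we make no claim about its practical speed. When the individual terms are well conditioned and the spectrum is flat, Catalyst can be faster, since it uses an assumption that we do not make. The optimal complexity when $n$ is below the polynomial threshold is not settled here.
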